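# Approximate transitive orientation by edge deletion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time $O(\sqrt{\log n})$-approximation algorithm for deleting the fewest edges from an unweighted $n$-vertex graph so that the rest can be oriented transitively. This matches the best ratio known for edge bipartization, which is the triangle-free case. The algorithm rests on an approximate form of Ghouila-Houri's theorem: if $k$ edges meet every obstruction to transitive orientation, then some $4k$ deletions suffice, even though deletions create new obstructions. We also derive a min-max theorem with a tight logarithmic gap. In contrast, edge deletion to a chordal graph is NP-hard to approximate within $n^{1-\varepsilon}$.

## 1 Introduction

### Transitive orientation

A *comparability graph* is a graph whose edges can be oriented to form a partial order. Such an orientation obeys a local rule: if $ab$ and $bc$ are edges and $ac$ is not, then both edges point toward $b$ or both point away from it. Ghouila-Houri [6] proved that a graph is a comparability graph as soon as some orientation obeys this rule. Gilmore and Hoffman [7] and Gallai [4] gave closely related characterizations. Transitive orientability is thus expressed by a system of Boolean equivalences, just as bipartiteness is.

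Yannakakis [18] showed that, for both properties, finding the fewest edges to delete is NP-hard. Klein, Agrawal, Ravi and Rao [9] proposed systems of equivalences, which they called 2-CNF≡ formulas, as a general route to approximating deletion problems. They carried out this program for bipartiteness.

For transitive orientation the program meets a difficulty. Deleting an edge $ac$ removes the equivalences that mention it, but it also *adds* one for every common neighbor of $a$ and $c$. A few deletions may make the original formula satisfiable and leave a graph whose own formula has many new contradictions. It is not evident that the repairs can be kept from cascading.

### An approximate form of Ghouila-Houri's theorem

We show that they can. A *partial orientation* $D$ of a graph $G$ directs some of its edges. The other edges are its *gaps*. We call $D$

- *admissible* if $(a,b),(b,c)\in D$ implies that $ac$ is an edge of $G$;
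- *transitive* if $(a,b),(b,c)\in D$ implies $(a,c)\in D$.

Let $\tau(G)$ and $\delta(G)$ be the least numbers of gaps in an admissible and in a transitive partial orientation, respectively. Then $\delta(G)$ is the least number of edges whose deletion leaves a comparability graph. The number $\tau(G)$ ignores the cascade: it counts the variables that must be dropped from the original formula.

**Theorem 1.1** *Every graph satisfies $\tau(G)\le\delta(G)\le 4\tau(G)$. Given an admissible partial orientation with $k$ gaps, one can find a transitive one with at most $4k$ gaps in deterministic polynomial time.*

The case $k=0$ is Ghouila-Houri's theorem, which our proof does not use.

### New approximation algorithms

**Theorem 1.2** *There is a randomized polynomial-time algorithm that deletes $O(\sqrt{\log n})\,\delta(G)$ edges from an unweighted $n$-vertex graph $G$ and transitively orients the rest.*

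By complementation, the same ratio holds for adding the fewest edges to obtain a cocomparability graph. We know of no earlier nontrivial guarantee for general graphs. The general algorithm of Natanzon, Shamir and Sharan [13] needs bounded degree and a finite list of forbidden induced subgraphs, and comparability graphs have no such list.

Any improvement of Theorem 1.2 would also improve the $O(\sqrt{\log n})$ ratio for edge bipartization [1]. A recent preprint [14] shows that edge bipartization is NP-hard to approximate within any constant, and that result carries over to our problem (Section 3.3).

One half of the proof of Theorem 1.1 also handles the version in which all directions are prescribed.

**Theorem 1.3** *For unweighted digraphs without loops or 2-cycles, there is a polynomial-time 2-approximation algorithm for deleting the fewest arcs so that the remaining arcs form a transitive relation.*

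### An approximate min-max theorem

Suppose that $ab$ and $cb$ are distinct edges and $ac$ is not an edge. We say that the arcs $(a,b)$ and $(c,b)$ *force* each other, and so do $(b,a)$ and $(b,c)$. A *reversing chain* is a sequence of arcs, each forcing the next, that leads from some arc to its reverse. These chains are the classical obstructions to transitive orientation.

Let $\nu(G)$ be the largest total weight that can be placed on reversing chains so that the chains using any one edge have total weight at most 1.

**Theorem 1.4** *Every $n$-vertex graph satisfies $\nu(G)\le\delta(G)\le O(\log n)\,\nu(G)$. The logarithmic factor is best possible up to a constant.*

### A limit: chordality

Chordality is the other structural property studied in [9], there under edge addition. A short reduction shows that it has no analogue of Theorem 1.2.

**Theorem 1.5** *For every fixed $\varepsilon>0$, it is NP-hard to approximate within $n^{1-\varepsilon}$ the fewest edges whose deletion makes an unweighted $n$-vertex graph chordal.*

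### Related methods

The closest result we know is due to Sheng, Bai and Xiao [15]. They reduce interval completion to odd cycle transversal, preserving the parameter, in order to obtain polynomial kernels. Veldt [17] rounds a similar local labeling, strong triadic closure, to a solution of cluster deletion.

Our splitting step is a pivot in the manner of Ailon, Charikar and Newman [2], with the pivot chosen deterministically as by van Zuylen and Williamson [16]. Refinement of ordered partitions is a standard tool for exact transitive orientation [12], and the exchange in Lemma 2.1 is a form of uncrossing. What makes these tools work here is that the two ends of an edge may disagree about whether it is kept, once they lie in different cells of the partition. Section 4 uses region growing [5, 9, 10]. Section 5 passes from a sandwich problem to a deletion problem, as is done in [3].

## 2 From admissible to transitive orientations

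### 2.1 Preliminaries

Graphs are finite and simple, and $N(v)$ is the set of neighbors of $v$.

**Defn:** A *frame* at $v$ is a pair $(L_v,R_v)$ of subsets of $N(v)$ such that every vertex of $L_v$ is adjacent to every vertex of $R_v$. In particular, the two sets are disjoint. The *size* of the frame is $|L_v|+|R_v|$. A *system* consists of one frame at each vertex, and its *deficit* is

$$\sum_v \bigl(|N(v)|-|L_v|-|R_v|\bigr).$$

An arc $(u,v)$ is *confirmed* if both $u\in L_v$ and $v\in R_u$.

One may read $L_v$ and $R_v$ as the predecessors and successors that $v$ proposes for itself. An admissible partial orientation with $k$ gaps gives a system of deficit $2k$: take $L_v$ and $R_v$ to be the in-neighbors and out-neighbors of $v$.

**Lemma 2.1** *Let $(u,v)$ be confirmed. Then*

$$(L_u\cap L_v,\ R_u\cup R_v)\qquad\text{and}\qquad(L_u\cup L_v,\ R_u\cap R_v)$$

*are frames at $u$ and at $v$, respectively. Their total size equals that of the two old frames.*

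**Proof:** Since $u\in L_v$, the vertex $u$ is adjacent to all of $R_v$. Hence both sets of the first pair lie in $N(u)$. A vertex of $L_u\cap L_v$ is adjacent to all of $R_u$ and to all of $R_v$. So the first pair is a frame at $u$. The second is symmetric, using $v\in R_u$. The claim about sizes follows from the identity $|A\cap B|+|A\cup B|=|A|+|B|$. □

The proof of Theorem 1.1 has two stages. The first finds a linear order that all frames respect. The second makes the confirmed arcs transitive without changing the deficit.

### 2.2 Finding a linear order

**Lemma 2.2** *Given an admissible partial orientation with $k$ gaps, one can find in polynomial time a linear order of the vertices and a system of deficit at most $4k$ such that, for every $v$, all of $L_v$ precedes $v$ and all of $R_v$ follows $v$.*

**Proof:** We maintain a system and an ordered partition of the vertices into *cells*, subject to two invariants.

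1. For every $v$, the set $L_v$ contains no vertex of a cell later than that of $v$, and $R_v$ contains no vertex of an earlier cell.
2. If $u$ and $v$ are in the same cell, then $u\in L_v$ if and only if $v\in R_u$.

An *inner gap* is an edge that has both ends in one cell and is confirmed in neither direction. Define

$$\Phi=\text{deficit}+2\cdot(\text{number of inner gaps}).$$

We start with a single cell and the system given by the admissible orientation. Both invariants hold, and $\Phi=4k$. We show that any cell $Z$ with at least two vertices can be split without increasing $\Phi$.

*Splitting a cell:* For a pivot $p\in Z$, put

$$Z^-=Z\cap L_p,\qquad Z^+=Z\cap R_p,\qquad Z^0=Z\setminus(Z^-\cup Z^+\cup\{p\}).$$

Replace $Z$ by the cells $Z^-,\{p\},Z^0,Z^+$ in this order, omitting empty ones. Simultaneously replace the frame of each $u\in Z\setminus\{p\}$ by

$$
\begin{cases}
(L_u\cap L_p,\ R_u\cup R_p) & \text{if } u\in Z^-,\\
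(L_u\setminus Z^+,\ R_u\setminus Z^-) & \text{if } u\in Z^0,\\
(L_u\cup L_p,\ R_u\cap R_p) & \text{if } u\in Z^+.
\end{cases}
\tag{1}
$$

All other frames stay as they are. By invariant 2, the arc $(u,p)$ is confirmed for $u\in Z^-$, and $(p,u)$ is confirmed for $u\in Z^+$. So the first and third lines of (1) give frames by Lemma 2.1. The second line only shrinks a frame.

*The invariants survive:* By invariant 1, no old set $L_u$ with $u\in Z$ meets a cell after $Z$, and no old set $R_u$ meets a cell before $Z$. The same is then true of the new sets. It remains to check invariant 1 inside $Z$.

- If $u\in Z^-$, its new left set meets $Z$ only in $Z^-$, and no new cell precedes $Z^-$.
- The case $u\in Z^+$ is symmetric.
- If $u\in Z^0$, its new left set avoids $Z^+$ and its new right set avoids $Z^-$. Also $p\notin R_u$, by invariant 2.
- For $p$ itself, the claim follows from the definitions of $Z^-$ and $Z^+$.

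If $u$ and $v$ lie in the same new cell, then (1) does not affect whether $v\in L_u$ or whether $v\in R_u$. Hence invariant 2 survives, and no new inner gap arises.

*What the split costs:* We add up the changes in $\Phi$ over all choices of $p\in Z$, each made from the same current state.

First consider the first and third lines of (1). Each confirmed arc $(u,v)$ inside $Z$ contributes two terms: the change in the frame of $u$ when $p=v$, and the change in the frame of $v$ when $p=u$. By Lemma 2.1 these two changes in size cancel. Every use of these two lines arises in this way, so their total contribution to the deficit is zero.

Now consider the second line. For distinct $a,c\in Z$, call $b\in Z$ a *middle vertex* of the pair if $(a,b)$ and $(b,c)$ are both confirmed, or $(c,b)$ and $(b,a)$ are both confirmed. Let $t(a,c)$ be the number of middle vertices. By invariant 2, the frame of $u\in Z^0$ shrinks by

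$$|L_u\cap Z^+|+|R_u\cap Z^-|=t(p,u).$$

If this number is positive, then $p$ and $u$ lie on opposite sides of the frame of a middle vertex, so they are adjacent. Since $u\in Z^0$, the edge $pu$ is then an inner gap.

Let $T$ be the sum of $t(a,c)$ over the inner gaps $ac$ in $Z$. Either end of a gap can be the pivot, so the changes in deficit sum to exactly $2T$.

On the other hand, if the pivot is a middle vertex of an inner gap, then one end of the gap goes to $Z^-$ and the other to $Z^+$. That edge is no longer an inner gap. The decreases in the number of inner gaps therefore sum to at least $T$.

The changes in $\Phi$ thus sum to at most $2T-2T=0$, so some pivot does not increase $\Phi$. We find it by trying every $p\in Z$. After at most $n-1$ splits, all cells are singletons. Invariant 1 then gives the required order, and the deficit is at most $\Phi\le 4k$. □

### 2.3 Making the confirmed arcs transitive

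Let $\vec G$ be an orientation of all edges of $G$. A frame at $v$ *follows* $\vec G$ if every pair in $L_v\times\{v\}$, $\{v\}\times R_v$ and $L_v\times R_v$ is an arc of $\vec G$.

**Lemma 2.3** *Given a system of deficit $h$ whose frames follow $\vec G$, one can find in polynomial time a transitive set of arcs of $\vec G$ that omits at most $h$ arcs.*

**Proof:** Call a confirmed arc $(u,v)$ *nested* if $L_u\subseteq L_v$ and $R_v\subseteq R_u$. While some confirmed arc $(u,v)$ is not nested, replace the frames at $u$ and $v$ by those of Lemma 2.1. The deficit is unchanged. The new frames follow $\vec G$, by the proof of that lemma with arcs in place of edges.

To bound the number of replacements, let $s_w=|L_w|-|R_w|$ for each vertex $w$. Just before a replacement, put

$$x=|L_u\setminus L_v|+|R_v\setminus R_u|,\qquad y=|L_v\setminus L_u|+|R_u\setminus R_v|.$$

Then $x\ge1$ because the arc is not nested, and $y\ge 1$ because $u\in L_v\setminus L_u$. Moreover $s_v-s_u=y-x$. The replacement lowers $s_u$ by $x$ and raises $s_v$ by $x$. It therefore increases $\sum_w s_w^2$ by

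$$2x(s_v-s_u)+2x^2=2xy>0.$$

This sum is an integer between $0$ and $n^3$, so the process stops within $n^3$ steps.

Output the arcs that are confirmed at the end. If $(a,b)$ and $(b,c)$ are among them, then both are nested, and

$$a\in L_b\subseteq L_c,\qquad c\in R_b\subseteq R_a.$$

Hence $(a,c)$ is confirmed, and the output is transitive.

Finally, suppose that an arc $(u,v)$ of $\vec G$ is not confirmed. Since the frames follow $\vec G$, either $u\notin L_v\cup R_v$ or $v\notin L_u\cup R_u$. Each omitted arc thus accounts for its own unit of the deficit. □

### 2.4 The proof of Theorem 1.1

A transitive partial orientation is admissible, so $\tau(G)\le\delta(G)$.

Given an admissible partial orientation with $k$ gaps, apply Lemma 2.2. Let $\vec G$ direct every edge forward in the resulting linear order. The resulting frames follow $\vec G$ and have deficit at most $4k$. Lemma 2.3 now yields a transitive partial orientation with at most $4k$ gaps. □

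## 3 Approximately minimizing the deleted edges

We use the following result of Agarwal, Charikar, Makarychev and Makarychev.

**Theorem 3.1 ([1])** *Given a 2-CNF formula with $N$ variables, a randomized polynomial-time algorithm finds an assignment for which the number of violated clauses is within a factor $O(\sqrt{\log N})$ of the minimum.*

### 3.1 A formula for admissibility

Let $G$ have $m$ edges. For each edge $ab$ introduce two variables, $x_{ab}$ and $x_{ba}$. The formula $\mathcal F(G)$ has two kinds of clauses.

- Each edge $ab$ has the *covering clause* $x_{ab}\vee x_{ba}$.
- There is a *conflict clause* $\neg x_{ab}\vee\neg x_{bc}$ whenever $ab$ and $bc$ are edges and either $a=c$ or $ac$ is not an edge.

**Lemma 3.1** *Some assignment violates only $\tau(G)$ clauses of $\mathcal F(G)$. Any assignment violating $k$ clauses can be converted in polynomial time into an admissible partial orientation with at most $k$ gaps.*

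**Proof:** Given an admissible $D$, make $x_{ab}$ true exactly when $(a,b)\in D$. Only the covering clauses of the gaps are violated.

Conversely, while a conflict clause is violated, make one of its variables false. This satisfies the clause, violates no new conflict clause, and violates at most one new covering clause. So the number of violated clauses never grows. At the end, the true variables form an admissible partial orientation whose gaps correspond to the violated covering clauses. □

### 3.2 The algorithm

**Proof of Theorem 1.2:** Apply Theorem 3.1 to $\mathcal F(G)$, which has $2m<n^2$ variables. Lemma 3.1 turns the result into an admissible partial orientation with $O(\sqrt{\log n})\,\tau(G)$ gaps. Theorem 1.1 turns that into a transitive one with at most four times as many gaps. Delete its gaps, and recall that $\tau(G)\le\delta(G)$. □

### 3.3 Edge bipartization as a special case

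A bipartite graph is transitively oriented by directing all edges from one side to the other. Conversely, in a transitive orientation of a triangle-free graph, every vertex is a source or a sink. Hence, for triangle-free $G$, the number $\delta(G)$ is the least number of deletions that make $G$ bipartite.

Replacing every edge of an arbitrary graph by a path of three edges makes it triangle-free and preserves the parity of every cycle. Solutions to edge bipartization transfer in both directions with no increase in size. So edge bipartization reduces to our problem with the optimum preserved.

### 3.4 Prescribed directions

**Proof of Theorem 1.3:** The input is an orientation $\vec G$ of a graph. For each $v$, form a bipartite graph between the in-neighbors and the out-neighbors of $v$, joining $a$ to $b$ when $(a,b)$ is *not* an arc. Its independent sets are exactly the frames at $v$ that follow $\vec G$. Find a largest one by bipartite matching, independently for each $v$.

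If $k$ deletions suffice, the remaining arcs give a system of deficit $2k$ that follows $\vec G$. Our system therefore has deficit at most $2k$. Apply Lemma 2.3. □

## 4 Packing reversing chains

We now prove Theorem 1.4.

*The lower bound:* Suppose that two arcs force each other, and that an admissible $D$ directs both underlying edges. Then $D$ contains both arcs or neither. It follows that every reversing chain uses a gap of $D$. Hence $\nu(G)\le\tau(G)\le\delta(G)$.

*The upper bound:* By Theorem 1.1, it suffices to show $\tau(G)=O(\nu\log n)$, where $\nu=\nu(G)$.

Let $\Gamma$ be the graph whose nodes are the $m$ edges of $G$, two being adjacent when they form an induced path. For adjacent nodes, each arc on one forces exactly one arc on the other. Forcing is symmetric, and it is preserved when both arcs are reversed.

Given a rooted tree in $\Gamma$, direct the root arbitrarily and propagate the forced directions along the tree. Suppose that two nodes $e,e'$ of the tree are adjacent in $\Gamma$ but receive arcs that do not force each other. Then the tree paths from the root to $e$ and to $e'$ together carry a reversing chain.

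If $\nu=0$, there is no reversing chain. Propagating along a spanning forest of $\Gamma$ then shows that $\tau(G)=0$.

Now let $\nu>0$. By linear programming duality, there are lengths $z_e\ge0$ with sum $\nu$ such that the edge set of every reversing chain has length at least 1. Declare every $e$ with $z_e\ge 1/4$ a gap and remove it from $\Gamma$. There are at most $4\nu$ of these. Put $z'_e=z_e+\nu/m$, so the lengths $z'$ sum to at most $2\nu$.

While a node $s$ remains, do the following. Let $d(e)$ be the least $z'$-length of a path from $s$ to $e$ in what remains of $\Gamma$, counting all its nodes except $s$. Define

$$B_r=\{e: d(e)\le r\},\qquad S_r=\{e\ne s: d(e)-z'_e\le r<d(e)\},$$

$$W(r)=z'_s+\int_0^r|S_\rho|\,d\rho .$$

Every remaining neighbor of $B_r$ outside $B_r$ lies in $S_r$. Also

$$\nu/m\le W(r)\le z'(B_r\cup S_r)\le 2\nu .$$

Some $r\in[0,1/4)$ satisfies $|S_r|\le 4\ln(2m)\,W(r)$, since otherwise $W(1/4)>2m\,W(0)\ge 2\nu$. For such an $r$, declare the members of $S_r$ gaps. Direct $B_r$ by propagating along a shortest-path tree from $s$, and remove $B_r\cup S_r$.

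A conflict between $e,e'\in B_r$ would give a reversing chain of length at most $z_s+d(e)+d(e')<1$, which is impossible. Different balls are not adjacent in $\Gamma$. The resulting partial orientation is therefore admissible. The removed sets are disjoint, so it has at most $4\nu+8\nu\ln(2m)$ gaps.

*Tightness:* For infinitely many $n$, there are 6-regular graphs with girth $\Omega(\log n)$ and least adjacency eigenvalue at least $-2\sqrt5$ [11]. By the eigenvalue bound, a cut in such a graph contains at most $(1/2+\sqrt5/6)m<0.88m$ edges. Section 3.3 then gives $\delta(G)\ge 0.12m$.

The edges of a reversing chain must contain a cycle, because a forest can be oriented transitively. So every chain uses $\Omega(\log n)$ distinct edges, and $\nu(G)=O(m/\log n)$. □

## 5 Deleting edges to obtain a chordal graph

We reduce from the chordal sandwich problem.

**Theorem 5.1 (see [8])** *Given graphs $(V,E_1)$ and $(V,E_2)$ with $E_1\subseteq E_2$, it is NP-complete to decide whether some chordal graph $(V,E)$ satisfies $E_1\subseteq E\subseteq E_2$.*

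**Proof of Theorem 1.5:** We may assume $\varepsilon<1$ and $q=|V|+|E_2|\ge2$. Fix an integer $c\ge2$ with $(c+2)\varepsilon\ge4$, and put $N=q^c$. Start from $(V,E_2)$. For each $uv\in E_1$, add $N$ new vertices adjacent only to $u$ and $v$. The resulting graph has $n\le q^{c+2}$ vertices.

If a chordal sandwich $(V,E)$ exists, delete $E_2\setminus E$. All new vertices are then simplicial, so the result is chordal. Thus the optimum is at most $q$.

Conversely, suppose that at most $N-2$ deletions leave a chordal graph. For each $uv\in E_1$, two of its new vertices keep both their edges. They form a 4-cycle with $u$ and $v$ whose only possible chord is $uv$. Hence all of $E_1$ survives, and the subgraph induced on $V$ is a chordal sandwich.

Since

$$q\,n^{1-\varepsilon}\le q^{\,c+3-(c+2)\varepsilon}\le q^{c-1}\le N-2,$$

an $n^{1-\varepsilon}$-approximation algorithm would decide the sandwich problem. □

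## 6 Final remarks

The restriction to unweighted graphs in Theorem 1.2 cannot simply be dropped. The sandwich problem for comparability graphs is also NP-complete [8]. With edge weights 0 and 1, it is therefore NP-hard to decide whether the optimum is zero.

We do not know the best constant in Theorem 1.1, nor even an example with $\delta(G)>\tau(G)$.

Our method does not cover the addition of edges to obtain a comparability graph, since one added edge removes many clauses at once. Nor does it improve the approximation of minimum fill-in, the number of edges that must be added to make a graph chordal. We leave open whether that problem has a polylogarithmic ratio on all graphs.

## References

[1] A. Agarwal, M. Charikar, K. Makarychev and Y. Makarychev, "$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems", *Proc. 37th STOC* (2005), pp. 573-581.

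[2] N. Ailon, M. Charikar and A. Newman, "Aggregating inconsistent information: ranking and clustering", *J. ACM 55* (2008), article 23.

[3] I. Bliznets, M. Cygan, P. Komosa and M. Pilipczuk, "Hardness of approximation for $H$-free edge modification problems", *Proc. APPROX/RANDOM* (2016), article 3.

[4] T. Gallai, "Transitiv orientierbare Graphen", *Acta Math. Acad. Sci. Hungar. 18* (1967), pp. 25-66.

[5] N. Garg, V. V. Vazirani and M. Yannakakis, "Approximate max-flow min-(multi)cut theorems and their applications", *SIAM J. Comput. 25* (1996), pp. 235-251.

[6] A. Ghouila-Houri, "Caractérisation des graphes non orientés dont on peut orienter les arêtes de manière à obtenir le graphe d'une relation d'ordre", *C. R. Acad. Sci. Paris 254* (1962), pp. 1370-1371.

[7] P. C. Gilmore and A. J. Hoffman, "A characterization of comparability graphs and of interval graphs", *Canad. J. Math. 16* (1964), pp. 539-548.

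[8] M. C. Golumbic, H. Kaplan and R. Shamir, "Graph sandwich problems", *J. Algorithms 19* (1995), pp. 449-473.

[9] P. Klein, A. Agrawal, R. Ravi and S. Rao, "Approximation through multicommodity flow", *Proc. 31st FOCS* (1990), pp. 726-737.

[10] F. T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms", *J. ACM 46* (1999), pp. 787-832.

[11] A. Lubotzky, R. Phillips and P. Sarnak, "Ramanujan graphs", *Combinatorica 8* (1988), pp. 261-277.

[12] R. M. McConnell and J. P. Spinrad, "Modular decomposition and transitive orientation", *Discrete Math. 201* (1999), pp. 189-241.

[13] A. Natanzon, R. Shamir and R. Sharan, "Complexity classification of some edge modification problems", *Discrete Appl. Math. 113* (2001), pp. 109-128.

[14] OpenAI, "Constant-factor hardness of Min-UnCut", preprint, github.com/openai/math (2026).

[15] Z. Sheng, T. Bai and M. Xiao, "Polynomial kernels for Interval Completion", arXiv:2610.10319 (2026).

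[16] A. van Zuylen and D. P. Williamson, "Deterministic pivoting algorithms for constrained ranking and clustering problems", *Math. Oper. Res. 34* (2009), pp. 594-620.

[17] N. Veldt, "Correlation clustering via strong triadic closure labeling: fast approximation algorithms and practical lower bounds", *Proc. 39th ICML* (2022).

[18] M. Yannakakis, "Edge-deletion problems", *SIAM J. Comput. 10* (1981), pp. 297-309.
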